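# TWO NORMS OF A GRAM MATRIX: A SHORT PROOF OF SIGNAL STRENGTH CONSISTENCY IN A PSEUDOTIME MODEL

Claude

*Autonomous unpublished manuscript*

When measurements are proportional to a latent pseudotime, the data reveal only the product of the pseudotimes and the feature coefficients. The main theoretical result of the B-BIND framework (Agrawal et al., 2024) is that confining pseudotime to $[0,1]$ separates the two factors: in the rank-one model with Gaussian noise, both signal strengths have almost surely consistent estimators as the numbers of donors and features grow. We give a short, self-contained proof. We assume that the limiting strengths exist and that the pseudotimes come arbitrarily close to 1 infinitely often. For the pseudotime strength, we also assume that the limiting feature strength is positive. The estimators are built from the maximum and the root mean square of inner products between distinct donors, and the proof consists of one Gaussian moment bound and the triangle inequality. It needs no singular vectors, no estimate of the noise variance and no relation between the two dimensions. For i.i.d. pseudotimes, a supplementary argument weakens the positivity condition to the presence of one nonzero feature, without which the result is false.

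*Keywords and phrases:* Pseudotime, Rank-one model, Identifiability, Strong consistency, Gram matrix.

## 1. Introduction.

Cross-sectional studies of a progressive disease observe each donor once, at an unknown stage. Pseudotime models treat that stage as a latent variable and express each measured feature as a function of it. Such models have no intrinsic unit of time, since halving all pseudotimes and doubling all growth rates leaves the data unchanged. A growth rate can be interpreted only after this ambiguity is removed.

Agrawal et al. (2024), studying Alzheimer's disease, remove it by placing pseudotime on $[0,1]$. Their Proposition 2, which we call the *B-BIND theorem*, justifies this choice in a linearized model. It states that the limiting mean squares of the pseudotimes and of the growth rates can each be recovered almost surely.

Our proof starts from the observation that the normalized inner product of two distinct donors $d$ and $e$ is close to $\beta_\infty^2t_dt_e$. Here $t_d,t_e$ are their pseudotimes and $\beta_\infty^2$ is the limiting mean square of the growth rates. Some pairs have both pseudotimes near 1, so the largest inner product estimates $\beta_\infty^2$. The root mean square of the same numbers estimates the product of the two strengths, and a division gives the other factor.

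### 1.1. *Relation to prior work.*

The only earlier proof we know is that of Agrawal et al. (2024). Their appendix was not available to us, so our comparison rests on the outline in their Section 4.2. They first identify the product of the strengths, and then rescale the leading singular vector of the data to fit in $[0,1]$. When the noise variance is unknown, they estimate it as well. Their guarantees for the singular vector come from Cai and Zhang (2018), who refine the perturbation theorem of Wedin (1972). This route must also pass from the direction of a vector to its range, and Euclidean closeness alone does not control the largest coordinate. We replace all these steps by one bound on inner products, proved in full below.

The ingredients are known. Deleting the diagonal of a Gram matrix to remove noise bias is standard in spectral methods (Cai et al., 2021; Abbe, Fan and Wang, 2022). The closest precedent for our probabilistic step is Gray et al. (2023), who use moment bounds to approximate pairwise dot products uniformly in a hierarchical clustering model. Sansford, Whiteley and Rubin-Delanchy (2025) give sub-Gaussian bounds of the same kind. Fixing the scale through the support is the idea of Agrawal et al. (2024). What we add is the choice of two estimators for which the uniform approximation is essentially the whole proof.

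Our supplementary argument adapts ideas from deconvolution. There, an unknown Gaussian variance is read from the growth of the Laplace transform (Matias, 2002), and support endpoints are recovered from noisy samples (Goldenshluger and Tsybakov, 2004; Meister, 2006). No result of the papers cited here is used in our proofs.

### 1.2. *Organization.*

Section 2 sets out the model and its assumptions. Section 3 defines the estimators, states the results and explains the role of the hypotheses. Section 4 discusses limitations. Appendix A contains the proof of the main result, and Appendix B treats vanishing feature strength.

## 2. Model description.

We use the rank-one model in Eq. (5) of Agrawal et al. (2024):

$$X_{nd}=\beta_nt_d+\epsilon_{nd},\qquad n,d\ge1, \tag{1}$$

where $n$ indexes features and $d$ indexes donors. The errors are i.i.d. $\mathcal N(0,\phi^2)$, with $\phi^2$ unknown. The sequences $\beta$ and $t$ may be fixed, or random and jointly independent of the errors. We observe the entries with $n\le N$ and $d\le D$. The signal strengths are

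$$\bar\beta_N^2=\frac1N\sum_{n\le N}\beta_n^2,\qquad \bar t_D^2=\frac1D\sum_{d\le D}t_d^2 .$$

We make two assumptions, understood almost surely for random sequences.

- **(A)** The limits $\beta_\infty^2=\lim_N\bar\beta_N^2$ and $t_\infty^2=\lim_D\bar t_D^2$ exist and are finite.
- **(B)** Every $t_d$ lies in $[0,1]$, and $\limsup_d t_d=1$.

Assumption (A) is that of the B-BIND theorem. Assumption (B) holds for i.i.d. draws from any law with support $[0,1]$, because each interval $(1-\eta,1]$ is then visited infinitely often. It is enough that the support be a subset of $[0,1]$ containing 1. Dependent and deterministic sequences are also allowed.

Write $K=\min(N,D)$. Almost sure convergence as $K\to\infty$ means that, on one event of probability one, the error is arbitrarily small for all sufficiently large $N$ and $D$. It therefore covers every relative growth rate at once.

## 3. Model analysis.

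### 3.1. *Signal strength estimation.*

Let $x_d=(X_{1d},\dots,X_{Nd})^\top$ be the measurements of donor $d$. For $K\ge2$, form the vector $g$ with the $K(K-1)$ entries

$$g_{de}=\frac{x_d^\top x_e}{N},\qquad d,e\le K,\quad d\ne e .$$

Let $\|g\|_{\max}$ be the largest absolute value of its entries, and let $\|g\|_{\rm rms}$ be their root mean square. Define

$$B=\|g\|_{\max},\qquad T=\frac{\|g\|_{\rm rms}}{\|g\|_{\max}}, \tag{2}$$

with $T=0$ if $g=0$.

**PROPOSITION 1 (the B-BIND theorem).** *In model (1), assume (A) and (B). Almost surely, as $\min(N,D)\to\infty$,*

$$B\to\beta_\infty^2,\qquad\text{and, if }\beta_\infty^2>0,\qquad T\to t_\infty^2 .$$

The proof, in Appendix A, has two steps. An eighth moment shows that $g$ is uniformly close to $\bar\beta_N^2(t_dt_e)_{d\ne e}$, and we then take the two norms. Omitting the pairs $d=e$ removes the bias $\phi^2$, so the variance need not be estimated. Using at most $N$ donors keeps the largest error small, however fast $D$ grows.

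The proof uses (B) only through $|t_d|\le1$ and $\limsup_d|t_d|=1$. It therefore also covers the extension to other known intervals mentioned by Agrawal et al. (2024). For i.i.d. pseudotimes with support $[a,b]$, put $c=\max(|a|,|b|)>0$ and write $\beta_nt_d=(c\beta_n)(t_d/c)$. The estimators become $B/c^2$ and $c^2T$.

### 3.2. *Role of the hypotheses.*

Proposition 1 spells out two points that the original statement leaves implicit.

First, "supported on $[0,1]$" must mean more than containment in $[0,1]$. Taking $\beta_n\equiv1$ with $t_d$ uniform on $[0,1]$ gives the same data distribution as taking $\beta_n\equiv2$ with $t_d$ uniform on $[0,1/2]$. The strengths differ, so no estimator is consistent in both cases.

Second, estimating $t_\infty^2$ requires some signal. If $\beta\equiv0$, the data are pure noise whatever the law of the pseudotimes. The condition $\beta_\infty^2>0$ expresses the informative-feature regime discussed in Section 4.1 of Agrawal et al. (2024).

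This leaves nonzero sequences with $\beta_\infty^2=0$, such as $(1,0,0,\dots)$. For that sequence and $\phi>0$, the Cai–Zhang bound on the error of the unit singular vector does not tend to zero. For completeness, we show that $t_\infty^2$ can be estimated even then.

**PROPOSITION 2.** *In model (1), let $\beta$ be fixed or independent of $t$. Let the $t_d$ be i.i.d. from a law on $[0,1]$ whose support contains 1. There is an estimator $\widetilde T$, depending only on the data, such that $\widetilde T\to t_\infty^2$ almost surely as $\min(N,D)\to\infty$ whenever some $\beta_n$ is nonzero.*

The proof is in Appendix B and plays no part in Proposition 1. Under this sampling scheme and (A), the pair $(B,\widetilde T)$ gives the conclusion of the B-BIND theorem in every case except $\beta\equiv0$, where it is false.

## 4. Discussion.

In the rank-one model, the two strengths can be separated without estimating either singular vector. Inner products between donors already reveal the products $t_dt_e$ up to a common factor, and the upper endpoint of the support determines that factor.

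Our estimators were chosen to make consistency transparent, and we make no claim of efficiency. In particular, (2) ignores some donors when $D>N$. Like the B-BIND theorem, our results concern the linear model without intercepts. They do not establish consistency of the Bayesian posterior or cover the negative binomial model used for the neuropathology data.

## APPENDIX A: PROOF OF PROPOSITION 1

By conditioning, we may treat $\beta$ and $t$ as fixed. For a given $N$, write $\beta$ and $\epsilon_d$ for the vectors of their first $N$ coordinates, so that $x_d=t_d\beta+\epsilon_d$.

*Step 1: the inner products are uniformly accurate.* For $d\ne e$, let $R_{de}=x_d^\top x_e/N-\bar\beta_N^2t_dt_e$. Then

$$NR_{de}=t_d\beta^\top\epsilon_e+t_e\beta^\top\epsilon_d+\epsilon_d^\top\epsilon_e .$$

Each term has the form $v^\top\epsilon_j$ with $v$ independent of $\epsilon_j$. Given $v$, it is $\mathcal N(0,\phi^2\|v\|_2^2)$, so its eighth moment is $105\,\phi^8E\|v\|_2^8$. This is $O(N^4)$ uniformly in $d,e$. Indeed, $\|t_d\beta\|_2^2\le N\bar\beta_N^2=O(N)$ by (A), and $E\|\epsilon_d\|_2^8\le N^4E\epsilon_{11}^8$ by Jensen's inequality. Hence $ER_{de}^8\le CN^{-4}$, with $C$ independent of $N,d,e$.

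Let $\delta_N$ be the maximum of $|R_{de}|$ over distinct $d,e\le N$. It is defined on the infinite array (1) and does not depend on $D$. Since

$$E\sum_{N\ge2}\delta_N^8\le\sum_{N\ge2}N^2\cdot CN^{-4}<\infty ,$$

we have $\delta_N\to0$ almost surely.

*Step 2: take the two norms.* Let $p=(t_dt_e)$, indexed like $g$. Since $K\le N$ and $\|\cdot\|_{\rm rms}\le\|\cdot\|_{\max}$, the triangle inequality gives, for either norm,

$$\Big|\,\|g\|-\bar\beta_N^2\|p\|\,\Big|\le\|g-\bar\beta_N^2\,p\|_{\max}\le\delta_N . \tag{3}$$

As $K\to\infty$, assumption (B) gives $\|p\|_{\max}\to1$, and (A) gives

$$\|p\|_{\rm rms}^2=\frac{(K\bar t_K^2)^2-\sum_{d\le K}t_d^4}{K(K-1)}\to (t_\infty^2)^2 .$$

On the event $\delta_N\to0$, Eq. (3) therefore yields $\|g\|_{\max}\to\beta_\infty^2$ and $\|g\|_{\rm rms}\to\beta_\infty^2t_\infty^2$. If $\beta_\infty^2>0$, their ratio $T$ tends to $t_\infty^2$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

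Condition on $\beta$. By the strong law of large numbers, $t_\infty^2=Et_1^2$.

*Step 1: one feature.* Fix $n$, and define

$$L_n(u)=\log E\cosh(uX_{n1}),\qquad \hat L_n(u)=\log\Big(\frac1D\sum_{d\le D}\cosh(uX_{nd})\Big).$$

For $u>0$ and $0<\eta<1$,

$$\tfrac12P(t_1>1-\eta)\,e^{u|\beta_n|(1-\eta)}\le E\cosh(u\beta_nt_1)\le e^{u|\beta_n|},$$

and the probability on the left is positive. Integrating out the Gaussian error, we obtain, as $u\to\infty$,

$$L_n(u)=\tfrac12\phi^2u^2+\log E\cosh(u\beta_nt_1)=\tfrac12\phi^2u^2+|\beta_n|u+o(u). \tag{4}$$

For $D\ge2$, put $\lambda=(\log D)^{1/4}$ and let $u\in\{\lambda,2\lambda\}$. The i.i.d. variables $W_d=\cosh(uX_{nd})$ satisfy

$$EW_1^4\le E\cosh(4uX_{n1})\le e^{8\phi^2u^2+4u|\beta_n|}=D^{o(1)} .$$

The fourth central moment of their average is at most $3D^{-2}E(W_1-EW_1)^4\le48D^{-2}EW_1^4$, which is summable in $D$. The logarithm is 1-Lipschitz on $[1,\infty)$, so $\hat L_n(u)-L_n(u)\to0$ almost surely. By (4),

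$$b_n:=\frac{4\hat L_n(\lambda)-\hat L_n(2\lambda)}{2\lambda}\to|\beta_n|,\qquad s_n:=\frac{2\hat L_n(\lambda)}{\lambda^2}\to\phi^2 .$$

Set $T_n=\big(D^{-1}\sum_{d\le D}X_{nd}^2-s_n\big)/b_n^2$, with $T_n=0$ if $b_n=0$. By the strong law, almost surely $T_n\to Et_1^2$ as $D\to\infty$ for every $n$ with $\beta_n\ne0$.

*Step 2: choosing the feature.* Put $\hat a_n=2^{-n}\min\{1,|D^{-1}\sum_{d\le D}X_{nd}|\}$. Let $\hat n$ be the smallest maximizer of $\hat a_n$ over $n\le N$, and define $\widetilde T=T_{\hat n}$.

Almost surely, $\hat a_n\to a_n:=2^{-n}\min\{1,|\beta_n|Et_1\}$ for every $n$. The convergence is uniform in $n$, because both quantities lie in $[0,2^{-n}]$. Since $Et_1>0$ and some $\beta_n$ is nonzero, $a^*=\max_na_n$ is positive. For all sufficiently large $N$ and $D$, the index $\hat n$ thus lies in the finite set $\{n:a_n\ge a^*/2\}$. Every index in this set has $\beta_n\ne0$, so Step 1 gives $\widetilde T\to t_\infty^2$. ∎
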